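# TIGHT DETERMINISTIC COMPLEXITY OF MINIMUM-NORM SOLUTIONS OF REGULAR EQUILIBRIUM AND FIXED POINT PROBLEMS IN FINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Cho and Yao proved convergence, without a rate, to the minimum-norm common solution of a pseudomonotone equilibrium problem and a fixed point problem. This paper determines how fast any deterministic method can approach that solution in $\mathbb R^d$, $d\ge3$. We assume a normalized Lipschitz-type bifunction, a quasi-nonexpansive mapping, a linear error bound for each problem, and a solution in the unit ball. The two solution sets intersect Hölder regularly, with exponent $q\ge1$ and constant $\kappa\ge2$. Accuracy $\varepsilon\le10^{-4}$ then takes
$$\Theta\big(d\log(1+\kappa^2\varepsilon^{2-4q}/d)\big)$$
evaluations, with constants depending only on $q$ and the error bound constant. The lower bound holds even for the zero bifunction and a nonexpansive retraction. For fixed $q$, the best $R$-linear rate that can be guaranteed is $1-\Theta(1/d)$. For the retraction problems with $q=1$, the minimax error after $N\le d-2$ evaluations is exactly $\kappa/\sqrt{\kappa^2+N}$. An application to variational inequalities is given.

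**Keywords.** Equilibrium problem; Fixed point problem; Minimum-norm solution; Nonexpansive retraction; Oracle complexity.

## 1. INTRODUCTION

Let $C\subseteq\mathbb R^d$ be nonempty, closed and convex, and let $f:\mathbb R^d\times\mathbb R^d\to\mathbb R$. The equilibrium problem of Blum and Oettli [1] asks for a point of
$$\mathrm{EP}(f)=\{x\in C: f(x,y)\ge0,\ \forall y\in C\}.$$
The fixed point problem for $S:\mathbb R^d\to\mathbb R^d$ asks for a point of $\mathrm F(S)=\{x:Sx=x\}$. We study the common solution of least norm:
$$\text{find } p=P_\Omega(0),\quad\text{where }\Omega=\mathrm{EP}(f)\cap\mathrm F(S).\tag{MN}$$

Building on the subgradient extragradient method [3], Tan, Cho and Yao [2] proved two kinds of results in Hilbert spaces. Their Theorems 3.1–3.3 give strong convergence to a prescribed point of $\Omega$, which is $p$ in Theorem 3.3, but give no rate. Their Theorem 3.4 gives an $R$-linear rate, but it omits $S$ and assumes strong pseudomonotonicity, so that the solution is unique. Error bounds are the usual way to obtain rates without uniqueness [4, 5]. This raises the question of how far selection and linear convergence can be combined under such bounds.

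Several rates for selection are known. Pang [6] proved the rate $O(n^{-1/2})$ for Haugazeau's method under linear regularity. He also gave a lower bound in large dimension for a model generalizing that method. Barros et al. [7] obtained explicit rates for Halpern iterations under Hölder error bounds. Samadi and Yousefian [8] obtained sublinear rates for selection among solutions of monotone variational inequalities, and a linear rate under weak sharpness. The exact lower bound of Park and Ryu [9] for nonexpansive mappings concerns the residual, in a dimension that grows with the number of evaluations.

In fixed dimension, cutting plane methods converge linearly for convex minimization [10, 11] and for the fixed point residual [12]. The classical lower bound of order $d\log(1/\varepsilon)$ [11] uses a subgradient oracle. Its answers are discontinuous, so that bound does not apply directly to nonexpansive mappings.

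Motivated by these works, we determine how the cost of (MN) depends on the dimension. Put
$$M(\varepsilon)=\kappa^2\varepsilon^{2-4q},\qquad \Phi(M)=d\log(1+M/d).$$
Under the conditions of Section 3, with $d\ge3$, $\kappa\ge2$ and $\varepsilon\le10^{-4}$, the deterministic complexity has order $\Phi(M(\varepsilon))$. The constants do not depend on $d$, $\kappa$ or $\varepsilon$. The bounds therefore match throughout the transition from a polynomial cost to a logarithmic one.

The main step is to simulate a nonexpansive retraction by a subgradient oracle, one call for one call. This uses successive folds, a device familiar from Brehm's extension theorem [13]. The nested cubes to which we apply it come from [11]. The upper bound combines the step of [2], the center of gravity idea [10], and a Gaussian comparison of the kind used by Kakade and Ng [14].

Section 2 fixes the notation and the oracle model. Section 3 proves the two bounds, the result on $R$-linear rates, and the exact formula. Section 4 treats variational inequalities, and Section 5 concludes.

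## 2. PRELIMINARIES

Write $t_+=\max\{t,0\}$, $\operatorname{sgn}u=u/\|u\|$ for $u\ne0$, and $\operatorname{sgn}0=0$. For a nonempty closed convex set $G$, the projection $P_G$ and the reflection $2P_G-I$ are nonexpansive, and
$$\|P_Gx-u\|^2\le\|x-u\|^2-\|x-P_Gx\|^2,\quad\forall u\in G.\tag{2.1}$$
If $p=P_\Omega(0)$ and $\|p\|\le1$, then
$$\langle p,x-p\rangle\ge\langle p,x-P_\Omega x\rangle\ge-\operatorname{dist}(x,\Omega),\quad\forall x\in\mathbb R^d.\tag{2.2}$$
We also write $\operatorname{prox}_{f(x,\cdot)}(x)=\arg\min_{y\in C}\{f(x,y)+\frac12\|y-x\|^2\}$.

**Definition 2.1.** A mapping $S$ is *quasi-nonexpansive* if $\|Sx-u\|\le\|x-u\|$ for all $x$ and all $u\in\mathrm F(S)$. It is a *nonexpansive retraction* onto $F$ if it is $1$-Lipschitz, takes values in $F$, and fixes every point of $F$.

**Definition 2.2.** A *call* at $x$ returns $Sx$ and the whole function $f(x,\cdot)$. A *method* knows $C$ and chooses each call deterministically from the previous answers. After $n$ calls it proposes a point $\hat x_n$. Its memory and its other computations are unrestricted.

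For a class $\mathcal Q$ of problems, $N(\varepsilon,\mathcal Q)$ is the least positive integer $N$ such that some method has $\|\hat x_N-p\|\le\varepsilon$ on every problem in $\mathcal Q$.

We need the log-concave form of Grünbaum's inequality.

**Lemma 2.1** ([15]). *Under a log-concave probability density on $\mathbb R^d$, every closed half-space containing the centroid has probability at least $1/e$.*

## 3. MAIN RESULTS

For $q,\kappa,\tau\ge1$, let $\mathcal P(d,q,\kappa,\tau)$ be the class of problems satisfying the following conditions.

- (A1) For $x,y\in C$, we have $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$.
- (A2) $f(x,z)-f(x,y)-f(y,z)\le\frac14\|x-y\|^2+\frac14\|y-z\|^2$ for all $x,y,z$.
- (A3) $f(x,\cdot)$ is convex for every $x$.
- (A4) $f$ is continuous on $\mathbb R^d\times C$.
- (C1) $S$ is quasi-nonexpansive, and $\Omega$ meets the closed unit ball.
- (C2) For every $x$,
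$$\operatorname{dist}(x,\mathrm{EP}(f))\le\tau\|x-\operatorname{prox}_{f(x,\cdot)}(x)\|,\qquad \operatorname{dist}(x,\mathrm F(S))\le\tau\|x-Sx\|.$$
- (C3) For every $x\in\mathrm F(S)$,
$$\min\{\operatorname{dist}(x,\Omega),\operatorname{dist}(x,\Omega)^q\}\le\kappa\operatorname{dist}(x,\mathrm{EP}(f)).$$

Let $\mathcal R(d,q,\kappa)$ be the subclass in which $f=0$ and $S$ is a nonexpansive retraction. In this subclass $\mathrm{EP}(f)=C$ is known, one call solves the fixed point problem, and (C2) holds with $\tau=1$.

**Remark 3.1.** Conditions (A1)–(A4) are those of [2], after $f$ is multiplied by a positive constant. As recalled there, both solution sets are closed and convex. Condition (C3) is a one-sided form of Hölder regularity, and $q=1$ is linear regularity. A $\lambda$-demicontractive mapping with known $\lambda$ is covered by passing to $\lambda I+(1-\lambda)S$ and replacing $\tau$ by $\tau/(1-\lambda)$.

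### 3.1. Algorithm 3.1 and its convergence analysis.

The algorithm uses each subgradient extragradient step to reduce the weight of a region of space.

---

**Algorithm 3.1**

**Initialization:** Take $x_0\in\mathbb R^d$, $\rho,\mu>0$ and $\alpha\in(0,1]$. Let $W_0$ be the Gaussian density with mean $x_0$ and covariance $(\mu^2/8+\rho^2/d)I$. Set
$$n_*=1+\big\lfloor4d\log\big(1+8\rho^2/(d\mu^2)\big)\big\rfloor.$$

**Iterative Steps:** For $n=1,\dots,n_*$, do the following.

**Step 1.** Let $x_n$ be the centroid of $W_{n-1}$.

**Step 2.** Compute $y_n=\operatorname{prox}_{f(x_n,\cdot)}(x_n)$. Choose a subgradient $v_n$ of $f(x_n,\cdot)$ at $y_n$ such that $x_n-v_n-y_n$ lies in the normal cone of $C$ at $y_n$.

**Step 3.** With $T_n=\{u:\langle x_n-v_n-y_n,u-y_n\rangle\le0\}$, compute
$$z_n=\arg\min_{u\in T_n}\{f(y_n,u)+\tfrac12\|u-x_n\|^2\}.$$

**Step 4.** Put $g_n=\alpha x_n+\operatorname{sgn}(x_n-z_n)+\operatorname{sgn}(x_n-Sx_n)$ and
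$$W_n(u)=W_{n-1}(u)\exp\Big(-\big(1-\langle\operatorname{sgn}g_n,x_n-u\rangle/\mu\big)_+^2\Big).$$

**Output:** The minimizer $\hat p$, over $\{u:\|u\|\le1,\ \|u-x_0\|\le\rho\}$, of
$$\Gamma(u)=\max_{1\le n\le n_*}\{\alpha\|x_n-u\|^2-\langle g_n,x_n-u\rangle\}.$$

---

The algorithm makes $2n_*$ calls. The next estimate is [2, Lemma 3.2] with the parameters of that paper set to $\delta=1$, $\mu=1/2$ and $\lambda_n\equiv1$, which (A2) permits.

**Lemma 3.1** ([2]). *Under (A1)–(A4),*
$$\|z_n-u\|^2\le\|x_n-u\|^2-\tfrac12\|x_n-y_n\|^2,\quad\forall u\in\Omega.$$

**Lemma 3.2.** *Let the problem belong to $\mathcal P(d,q,\kappa,\tau)$ and let $\|x_0-p\|\le\rho$. If $s\in(0,1]$ satisfies $4\tau\kappa\alpha\le s^{q-1}$ and $4\mu\le\alpha s$, then $\|\hat p-p\|\le3\sqrt s$.*

*Proof.* We prove three claims.

**Claim 1.** $\Gamma(p)\le\alpha s$.

We omit the index $n$. Lemma 3.1 and quasi-nonexpansiveness give
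$$2\langle x-z,x-p\rangle\ge\|x-z\|^2+\tfrac12\|x-y\|^2\ge\|x-z\|\,\|x-y\|,$$
$$2\langle x-Sx,x-p\rangle\ge\|x-Sx\|^2.$$
The first line also shows that $z=x$ forces $y=x$. Put $b=\operatorname{dist}(x,\mathrm{EP}(f))+\operatorname{dist}(x,\mathrm F(S))$. By (C2),
$$\langle\operatorname{sgn}(x-z)+\operatorname{sgn}(x-Sx),x-p\rangle\ge b/(2\tau).$$
Let $D=\operatorname{dist}(P_{\mathrm F(S)}x,\Omega)$. If $D\ge s$, then (C3) gives $s^{q-1}D\le\kappa b$. In either case,
$$\operatorname{dist}(x,\Omega)\le b+D\le s+2\kappa s^{1-q}b.$$
Using (2.2), we obtain
$$\langle g,x-p\rangle\ge\alpha\|x-p\|^2-\alpha s-2\alpha\kappa s^{1-q}b+\frac b{2\tau}\ge\alpha\|x-p\|^2-\alpha s.$$

**Claim 2.** No point $w$ with $\|w-x_0\|\le\rho$ satisfies $\langle\operatorname{sgn}g_n,x_n-w\rangle\ge\mu$ for all $1\le n\le n_*$.

Each $W_n$ is log-concave. Put $Z_n=\int W_n$. The factor introduced in Step 4 is at most $1$ everywhere, and at most $1/e$ on a half-space containing $x_n$. By Lemma 2.1,
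$$Z_n\le(1-e^{-1}+e^{-2})Z_{n-1}\le e^{-1/4}Z_{n-1}.$$

Suppose that $w$ exists. Let $V$ be the Gaussian density with mean $w$ and covariance $(\mu^2/8)I$, and put $\Lambda=\log(1+8\rho^2/(d\mu^2))$. Then
$$\int V\log\frac V{W_0}=\frac d2\Lambda+\frac{d\mu^2/8+\|w-x_0\|^2}{2(\mu^2/8+\rho^2/d)}-\frac d2\le\frac d2\Lambda.$$
Moreover,
$$\big(1-\langle\operatorname{sgn}g_n,x_n-u\rangle/\mu\big)_+^2\le\langle\operatorname{sgn}g_n,u-w\rangle^2/\mu^2,$$
and the right side has mean $1/8$ under $V$. Jensen's inequality yields
$$-\frac{n_*}4\ge\log Z_{n_*}\ge\int V\log\frac{W_{n_*}}V\ge-\frac d2\Lambda-\frac{n_*}8.$$
Thus $n_*\le4d\Lambda$, contrary to the definition of $n_*$.

**Claim 3.** $\|\hat p-p\|^2<8s$.

Suppose otherwise, and put $w=(p+\hat p)/2$ and $h_n=\|x_n-w\|$. We have $\Gamma(\hat p)\le\Gamma(p)\le\alpha s$. Averaging the resulting inequalities for $p$ and $\hat p$ gives
$$\langle g_n,x_n-w\rangle\ge\alpha\big(h_n^2+\tfrac14\|\hat p-p\|^2-s\big)\ge\alpha(h_n^2+s).$$
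Since $\|w\|\le1$, we have $\|g_n\|\le3+h_n$. Considering $h\le1$ and $h>1$ separately shows that $(h^2+s)/(3+h)\ge s/4$ for $h\ge0$. Hence $\langle\operatorname{sgn}g_n,x_n-w\rangle\ge\alpha s/4\ge\mu$ for every $n$. This contradicts Claim 2. $\square$

**Theorem 3.1.** *For $q,\tau\ge1$ there is a constant $K_{q,\tau}$ such that, for all $d\ge1$, $\kappa\ge1$ and $0<\varepsilon<1$,*
$$N(\varepsilon,\mathcal P(d,q,\kappa,\tau))\le K_{q,\tau}\,\Phi(M(\varepsilon)).$$

*Proof.* For a target $\eta\in(0,1]$, take $s=\eta^2/9$, $\alpha=s^{q-1}/(4\tau\kappa)$ and $\mu=\alpha s/4$. By Lemma 3.2, Algorithm 3.1 reduces the error from $\rho$ to $\eta$ in at most
$$2+8\Phi\big(K(\rho/\eta)^2M(\eta)\big)\tag{3.1}$$
calls, where $K=2^{11}81^q\tau^2$. Write $M=M(\varepsilon)$ and
$$\varepsilon_1=\max\big\{\varepsilon,\min\{1,(\kappa^2/d)^{1/(4q-2)}\}\big\}.$$
Start at the origin, whose error is at most $1$.

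If $\varepsilon_1<1$, let $J$ be the least integer with $2^J\varepsilon_1\ge1$. Run the algorithm successively with $\eta=2^j\varepsilon_1$ and $\rho=2\eta$, for $j=J-1,\dots,0$. Since $\Phi(t)\le t$ and $M(\eta)\ge1$, run $j$ costs at most
$$34KM(\eta)\le34K\,4^{-j}M(\varepsilon_1).$$
Here $M(\varepsilon_1)=\min\{M,d\}\le\Phi(M)/\log2$. These runs therefore cost $O(K\Phi(M))$ calls in total.

If $\varepsilon_1>\varepsilon$, make one more run with $\rho=\varepsilon_1$ and $\eta=\varepsilon$. In this case $M(\varepsilon_1)\ge d$, so $(\rho/\eta)^2\le M/M(\varepsilon_1)\le M/d$. By (3.1), the run costs at most
$$2+8d\log\big(1+K(M/d)^2\big)\le2+16K\Phi(M).$$
Finally, $\Phi(M)\ge\log2$ absorbs the additive constant. $\square$

### 3.2. The hard problems and the lower bound.

The first two lemmas turn subgradient answers into values of a single nonexpansive retraction.

**Lemma 3.3.** *Let $F\subseteq\mathbb R^d$ be nonempty, closed and convex. Let $G_1,G_2,\dots$ be a finite or infinite sequence of closed half-spaces containing $F$, and put $R_n=2P_{G_n}-I$. Suppose that points $x_n$ satisfy $R_n\cdots R_1x_n\in F$ for every $n$. Then there is a nonexpansive retraction $S$ onto $F$ such that $Sx_n=R_n\cdots R_1x_n$ for every $n$.*

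*Proof.* The mappings $Q_k=R_k\cdots R_1$ are nonexpansive and fix $F$ pointwise. For a finite sequence, let $Q$ be the last of them. Otherwise, let $Q$ be the pointwise limit of a subsequence, which exists by the Arzelà–Ascoli theorem. Since $Q_nx_n\in F$, we have $Q_kx_n=Q_nx_n$ for $k\ge n$. Thus $S=P_FQ$ has the required properties. $\square$

**Lemma 3.4.** *Let $a$ be a unit vector, and let $\phi:\mathbb R^d\to\mathbb R$ be convex, $\frac12$-Lipschitz and constant in the direction $a$. For $y\in\mathbb R^d$ and $g\in\partial\phi(y)$, put*
$$F=\{x:\langle a,x\rangle\ge\phi(x)\},\qquad G=\{x:\langle a,x\rangle\ge\phi(y)+\langle g,x-y\rangle\}.$$
*Then $F\subseteq G$ and $(2P_G-I)y\in F$.*

*Proof.* The inclusion is the subgradient inequality. Let $s=\phi(y)-\langle a,y\rangle$. If $s\le0$, then $y\in F$ and the reflection fixes $y$.

Let $s>0$. Since $g\perp a$ and $\|g\|\le\frac12$, the reflected point is $y'=y+\theta(a-g)$ with $\theta=2s/(1+\|g\|^2)\ge8s/5$. Therefore
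$$\phi(y')-\langle a,y'\rangle\le s+\theta/4-\theta<0.\qquad\square$$

We next construct the convex functions. Fix an integer $m\ge1$ and a number $L\ge1$, and put
$$\sigma=\frac L4,\qquad r=\frac1{48\sqrt m}\min\Big\{1,\frac L{\sqrt m}\Big\},\qquad\sigma_j=8^{-j}\sigma,\qquad r_j=8^{-j}r.$$
Then $12mr_j\le\sigma_j$. Given sign vectors $e_0,e_1,\ldots\in\{-1,1\}^m$, define
$$b_0=0,\qquad b_{j+1}=b_j+r_je_j,\qquad b_\infty=\lim_{j\to\infty}b_j.$$
All these points have norm at most $\frac87\sqrt m\,r\le\frac1{42}$.

Let $U(\xi)=(\frac14-\|\xi\|^2)^{1/2}$. This function is concave, and its Hessian has norm $1/(4U^3)\le3$ for $\|\xi\|\le\frac18$. For $0\le j\le\infty$, let $\ell_j$ be the affine function tangent to $U$ at $b_j$. On $\mathbb R^m$, set
$$\psi_j(\xi)=\ell_j(\xi)+\sigma_j\big(\|\xi-b_{j+1}\|_\infty-r_j/2\big),\qquad\psi=\sup_{0\le j<\infty}\psi_j.$$
The function
$$\psi^-(\xi)=\tfrac12+\sigma(\|\xi\|_\infty-3r/2)$$
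does not depend on the signs.

**Lemma 3.5.** *For every choice of signs, the following statements hold.*

1. *$\psi$ is convex and $L/2$-Lipschitz, and $\psi^-\le\psi\le\psi^-+2\sigma r$.*
2. *The minimum-norm point of the epigraph of $\psi$ is $(b_\infty,U(b_\infty))$.*
3. *If $\|\xi-b_{j+1}\|_\infty\ge r_j$, then $\psi(\xi)=\max_{i\le j}\psi_i(\xi)$. If also $\sigma_jr_j\ge4$, then $\psi(\xi)\ge1$.*

*Proof.* (1) Since $\|\nabla U(b_j)\|\le3\|b_j\|\le\frac1{14}$, each $\psi_j$ is convex and $L/2$-Lipschitz. The triangle inequality gives $\psi^-\le\psi_0\le\psi^-+2\sigma r$. For $j\ge1$,
$$\ell_j(\xi)\le\tfrac12+\tfrac32\|b_j\|^2+3\|b_j\|\sqrt m\,\|\xi\|_\infty\le\tfrac12+\tfrac16\sigma r+\tfrac27\sigma\|\xi\|_\infty.$$
The remaining term of $\psi_j$ is at most $\frac18\sigma\|\xi\|_\infty+\frac17\sigma r$. Hence $\psi_j\le\psi^-+2\sigma r$.

(2) We have $\|b_\infty-b_{j+1}\|_\infty\le r_j/7$ and
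$$\ell_j(b_\infty)-U(b_\infty)\le\tfrac32m(8r_j/7)^2\le\sigma_jr_j/6.$$
Since $\frac16+\frac17<\frac12$, it follows that $\psi(b_\infty)\le U(b_\infty)$. On the other hand, $\psi_j\to\ell_\infty$ pointwise, so $\psi\ge\ell_\infty$. Thus the epigraph contains $(b_\infty,U(b_\infty))$ and lies above the tangent plane to the sphere of radius $\frac12$ at that point.

(3) Put $h=\|\xi-b_{j+1}\|_\infty\ge r_j$. Concavity gives $\ell_{j+1}(b_{j+1})\le\ell_j(b_{j+1})$. Consequently,
$$\ell_{j+1}(\xi)-\ell_j(\xi)\le\langle\nabla U(b_{j+1})-\nabla U(b_j),\xi-b_{j+1}\rangle\le3mr_jh\le\sigma_jh/4,$$
and so
$$\psi_{j+1}(\xi)-\psi_j(\xi)\le\sigma_jh/4+2\sigma_{j+1}h-\sigma_jh/2=0.$$
Also $\|\xi-b_{j+2}\|_\infty\ge r_j-r_{j+1}\ge r_{j+1}$. Induction proves the first assertion.

If $\sigma_jr_j\ge4$, then $\sigma_j\ge4\sqrt m$. Since $\ell_j(b_{j+1})>0$ and $\ell_j$ is $1$-Lipschitz,
$$\psi_j(\xi)\ge-\sqrt m\,h+\sigma_jh/2\ge\sigma_jh/4\ge1.\qquad\square$$

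**Lemma 3.6.** *Let $1\le m\le d-2$ and $L\ge1$, and fix a method.*

1. *There is a problem in $\mathcal R(d,1,L)$ such that*
$$\operatorname{dist}(x,\Omega)\le\operatorname{dist}(x,C)+\frac{L^2}{2m},\quad\forall x\in\mathbb R^d,\tag{3.2}$$
$$\|\hat x_{km}-p\|\ge\frac{64^{-k}}{48}\min\Big\{1,\frac L{\sqrt m}\Big\},\quad\forall k\ge1.\tag{3.3}$$
*If $L=1$, then $p$ is also the minimum-norm point of $\mathrm F(S)$.*
2. *If $k\ge1$ and $L\ge2^{12k}\sqrt m$, there is a problem in $\mathcal R(d,1,L)$ with $\|\hat x_{km}-p\|\ge\frac18$.*

*Proof.* The argument has three steps.

**Step 1.** We define the sets. Write $x=(\xi,t,v,\zeta)\in\mathbb R^m\times\mathbb R\times\mathbb R\times\mathbb R^{d-m-2}$ and put
$$C=\{v=0,\ t\ge\psi^-(\xi)\},\qquad F=\{t+\sqrt{L^2-1}\,v\ge\psi(\xi)\}.$$
The set $C$ does not depend on the signs, so it can be given to the method in advance. By Lemma 3.5,
$$\Omega=F\cap C=\{v=0,\ t\ge\psi(\xi)\},\qquad p=(b_\infty,U(b_\infty),0,0),\qquad\|p\|=\tfrac12.$$
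For $L=1$, the same lemma gives $p=P_F(0)$.

If $x\in F$, then $(\xi,t+\sqrt{L^2-1}\,v,0,\zeta)$ belongs to $\Omega$. Its distance from $x$ is $L|v|\le L\operatorname{dist}(x,C)$. This proves (C3) with $q=1$ and $\kappa=L$. Every point of $C$ is within $2\sigma r\le L^2/(2m)$ of $\Omega$, which proves (3.2).

The set $F$ has the form required in Lemma 3.4, with $\phi(x)=\psi(\xi)/L$ and $\langle a,x\rangle=(t+\sqrt{L^2-1}\,v)/L$.

**Step 2.** We choose the signs while running the method. Divide the calls into blocks of length $m$. During block $k$, we assign one coordinate of $e_j$ per call, where $j=2k-2$.

Given the call $x_n$, form $y_n=R_{n-1}\cdots R_1x_n$ from the reflections already constructed. Let $\xi\in\mathbb R^m$ be the first component of $y_n$. Among the unassigned coordinates, choose $i$ maximizing $|\xi_i-b_{j,i}|$. Choose $e_{j,i}$ so that $e_{j,i}(\xi_i-b_{j,i})\le0$. Then
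$$|\xi_i-b_{j+1,i}|=|\xi_i-b_{j,i}|+r_j,$$
and no unassigned coordinate can give a larger value. Hence $\|\xi-b_{j+1}\|_\infty$ is at least $r_j$ and is attained at an assigned coordinate.

By Lemma 3.5(3), the assigned signs determine $\psi(\xi)$. They also determine a subgradient at $\xi$ that is valid for every choice of the remaining signs. Use it to form the half-space $G_n$ of Lemma 3.4 at $y_n$. Put $R_n=2P_{G_n}-I$ and answer the call with $R_ny_n$.

After block $k$, let $\hat\xi$ be the first component of $\hat x_{km}$. For $j=2k-1$, choose all of $e_j$ so that $e_{j,i}(\hat\xi_i-b_{j,i})\le0$ for every $i$. Whatever the later signs are, $|\hat\xi_i-b_{\infty,i}|\ge\frac67r_j$ for every $i$. Therefore
$$\|\hat x_{km}-p\|\ge\tfrac67\sqrt m\,r_{2k-1}\ge64^{-k}\sqrt m\,r.$$

This process assigns every sign. By Lemma 3.4, every $G_n$ contains the final set $F$ and every answer belongs to $F$. Lemma 3.3 supplies a nonexpansive retraction $S$ onto $F$ that gives all these answers. The method is deterministic, so its run on $(C,S)$ is the run just described. This proves (1).

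**Step 3.** Suppose that $L\ge2^{12k}\sqrt m$. For $j\le2k-2$,
$$\sigma_jr_j=\frac{64^{-j}L}{192\sqrt m}\ge4.$$
By Lemma 3.5(3), $\psi\ge1$ at the points used in the first $km$ calls. The recorded values and subgradients are thus also valid for $\psi'=\max\{\psi,\frac34\}$.

Replace $\psi$ by $\psi'$ in $F$ and keep $C$. Lemmas 3.3 and 3.4 give a second retraction with the same first $km$ answers. Condition (C3) follows as in Step 1. The new solution set contains $(b_\infty,\frac34,0,0)$ and lies in $\{t\ge\frac34\}$, so its minimum-norm point satisfies $\frac34\le\|p'\|\le1$. Hence $\|p-p'\|\ge\frac14$, and the common output $\hat x_{km}$ has error at least $\frac18$ on one of the two problems. $\square$

**Theorem 3.2.** *For $q\ge1$ there is a constant $c_q>0$ such that, for all $d\ge3$, $\kappa\ge2$, $\tau\ge1$ and $0<\varepsilon\le10^{-4}$,*
$$c_q\Phi(M(\varepsilon))\le N(\varepsilon,\mathcal R(d,q,\kappa))\le N(\varepsilon,\mathcal P(d,q,\kappa,\tau))\le K_{q,\tau}\Phi(M(\varepsilon)).$$

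*Proof.* Only the first inequality remains to be proved. Put $\beta=4q-2$ and $M=M(\varepsilon)$. Suppose that a method has error at most $\varepsilon$ after $N$ calls. We may assume that $\hat x_n=\hat x_N$ for $n\ge N$.

For $1\le m\le d-2$, define $L\ge1$ by $L^{2q-1}=\kappa m^{q-1}$, and take the problem in Lemma 3.6(1). Let $x\in\mathrm F(S)$ and $D=\operatorname{dist}(x,\Omega)$. If $D\ge L^2/m$, then (3.2) gives $D\le2\operatorname{dist}(x,C)$. Otherwise,
$$D^q\le(L^2/m)^{q-1}L\operatorname{dist}(x,C)=\kappa\operatorname{dist}(x,C).$$
Since $\kappa\ge2$, the problem belongs to $\mathcal R(d,q,\kappa)$. Also $L/\sqrt m=(\kappa^2/m)^{1/\beta}$. Therefore (3.3) yields
$$\min\{\varepsilon^{-\beta},M/m\}\le2^{12k\beta}\quad\text{whenever }km\ge N.\tag{3.4}$$

**Case 1.** $N\le d-2$. Take $m=N$ and $k=1$. Since $\varepsilon<2^{-12}$, inequality (3.4) gives
$$N\ge2^{-12\beta}M\ge2^{-12\beta}\Phi(M).$$

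**Case 2.** $N>d-2$. Take $m=d-2$ and $k=\lceil N/m\rceil$, so that $kd\le6N$. If $\kappa^2\le m$, then (3.4) gives $M/m\le2^{12k\beta}$.

If $\kappa^2>m$, then (3.4) gives $\varepsilon^{-\beta}\le2^{12k\beta}$. Since $\mathcal R(d,1,\kappa)\subseteq\mathcal R(d,q,\kappa)$, Lemma 3.6(2) with $L=\kappa$ also forces $\kappa^2/m<2^{24k}\le2^{12k\beta}$.

In both situations $M/m\le2^{24k\beta}$. Consequently,
$$\Phi(M)\le d\log(1+2^{24k\beta})\le18k\beta d\le108\beta N.\qquad\square$$

### 3.3. The best $R$-linear rate.

The multiplicative constant in the definition of $R$-linear convergence may depend on the problem. A lower bound on the rate therefore needs one problem that remains hard indefinitely. Lemma 3.6(1) provides it.

**Theorem 3.3.** *Let $d\ge3$.*

1. *There is a method, independent of $q$, $\kappa$ and $\tau$, such that on every problem in $\mathcal P(d,q,\kappa,\tau)$,*
$$\limsup_{n\to\infty}\|\hat x_n-p\|^{1/n}\le e^{-1/(256qd)}.$$
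2. *For every deterministic method there is a problem in $\mathcal R(d,1,1)$, and hence in every $\mathcal P(d,q,\kappa,\tau)$, such that*
$$\limsup_{n\to\infty}\|\hat x_n-p\|^{1/n}\ge64^{-1/(d-2)}.$$

*Proof.* (1) For $j=0,1,\dots$, run Algorithm 3.1 with $x_0=0$, $\rho=1$, $\alpha=e^{-2^j}$ and $\mu=\alpha^2/4$. Always propose the output of the last completed run, and propose $0$ before there is one.

Run $j$ costs at most $B+32d\,2^j$ calls, where $B=2+8d\log129$. For large $j$, Lemma 3.2 applies with $s=(4\tau\kappa\alpha)^{1/q}$. The output of run $j$ then has error at most
$$3(4\tau\kappa)^{1/(2q)}e^{-2^j/(2q)}.$$
While this output is proposed, $n\le(j+2)B+128d\,2^j$. Taking $n$-th roots proves the assertion.

(2) Apply (3.3) with $L=1$ and $m=d-2$. $\square$

**Remark 3.2.** Algorithm 3.3 of [2] cannot attain a linear rate when $p\ne0$. In the notation of that paper, its inequality (3.43) gives, for large $n$,
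$$\alpha_n\|p\|\le\|x_{n+1}-p\|+(1+\theta)\|x_n-p\|+\theta\|x_{n-1}-p\|.$$
Since $\sum\alpha_n=\infty$, the errors of an infinite run are not summable.

### 3.4. The exact error for at most $d-2$ calls.

For linearly regular retraction problems, a Halpern iteration [16] is exactly optimal until the number of calls almost reaches the dimension. The lower bound uses equiangular half-spaces, a familiar device in large dimension; compare [11] and [6, Section 6].

**Theorem 3.4.** *Let $\kappa\ge1$ and $1\le N\le d-2$. The least worst-case error of a deterministic method after $N$ calls on $\mathcal R(d,1,\kappa)$ is $\kappa/\sqrt{\kappa^2+N}$. It is attained by*
$$\hat x_0=0,\qquad\hat x_n=\Big(1-\frac1{\kappa^2+n}\Big)P_CS\hat x_{n-1}.$$

*Proof.* Put $E_n=\kappa^2/(\kappa^2+n)$ and $\gamma=\sqrt{\kappa^2-1}$.

**Claim 1.** The iteration satisfies $\|\hat x_n-p\|^2\le E_n$.

This holds for $n=0$. For the induction step, put $y=S\hat x_{n-1}$, $z=P_Cy$, $h=\|y-z\|$ and $\alpha=1/(\kappa^2+n)$. By (2.1) and (C3),
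$$\|z-p\|^2\le E_{n-1}-h^2,\qquad\operatorname{dist}(z,\Omega)^2\le\operatorname{dist}(y,\Omega)^2-h^2\le\gamma^2h^2.$$
Expanding the square and using (2.2), we obtain
$$\begin{aligned}\|\hat x_n-p\|^2&\le(1-\alpha)^2(E_{n-1}-h^2)+2\alpha(1-\alpha)\gamma h+\alpha^2\\&\le(1-\alpha)^2E_{n-1}+\alpha^2\kappa^2=E_n.\end{aligned}$$

**Claim 2.** Every method has error at least $\sqrt{E_N}$ on some problem.

Fix a unit vector $v$ and let $C=v^\perp$. We will choose orthonormal vectors $u_1,\dots,u_{N+1}\in C$. Put $\pi_n=\sqrt{E_{n-1}-E_n}$ and
$$p=\sum_{j\le N}\pi_ju_j+\sqrt{E_N}\,u_{N+1},\qquad a_{N+1}=p+\gamma v,$$
$$a_n=\sum_{j<n}\pi_ju_j+\frac{E_{n-1}}{\pi_n}u_n+\gamma v\quad(n\le N).$$
The identities $\sum_{j<n}\pi_j^2=1-E_{n-1}$ and $E_{n-1}^2/\pi_n^2=\kappa^2+E_{n-1}$ give
$$\|p\|=\langle a_n,p\rangle=1,\qquad\langle a_n,a_k\rangle=\kappa^2\ \ (n\ne k),\qquad\|a_n\|^2=2\kappa^2\ \ (n\le N).$$

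Let $G_n=\{x:\langle a_n,x\rangle\ge1\}$ and $F=\bigcap_{n\le N+1}G_n$. The set $F\cap C$ contains $p$ and lies in $\{x:\langle p,x\rangle\ge1\}$, so $p$ is its minimum-norm point. The vector $v-\gamma p$ has norm $\kappa$ and is orthogonal to every $a_n$. For $x\in F$, the point $x-\langle x,v\rangle(v-\gamma p)$ thus belongs to $F\cap C$. This proves (C3).

For $n\le N$, the reflection $R_n=2P_{G_n}-I$ is
$$R_nx=x+\kappa^{-2}(1-\langle a_n,x\rangle)_+a_n.$$
It maps into $G_n$ and increases every other $\langle a_k,x\rangle$ by $(1-\langle a_n,x\rangle)_+$.

At the call $x_n$, form $y_n=R_{n-1}\cdots R_1x_n$. Choose $u_n$ so that
$$y_n\in\operatorname{span}\{v,u_1,\dots,u_n\},\qquad\langle y_n,u_n\rangle\le0,$$
and answer with $R_ny_n$. This point belongs to $G_1,\dots,G_n$. For $k>n$,
$$\langle a_k-a_n,y_n\rangle=(\pi_n-E_{n-1}/\pi_n)\langle u_n,y_n\rangle\ge0,$$
so it also belongs to $G_k$, whatever the later choices are.

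Finally, choose $u_{N+1}$ with $\langle\hat x_N,u_{N+1}\rangle\le0$. This is possible because $d\ge N+2$, and it gives $\|\hat x_N-p\|\ge\sqrt{E_N}$. Lemma 3.3 supplies a retraction onto $F$ consistent with all the answers. $\square$

## 4. APPLICATION TO VARIATIONAL INEQUALITY PROBLEMS

For $A:\mathbb R^d\to\mathbb R^d$, let $\mathrm{VI}(A)$ be the set of $x\in C$ such that $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. A call now returns $Ax$, and $p$ is the minimum-norm point of $\mathrm{VI}(A)$.

Let $\mathcal V(d,\tau)$ consist of the problems in which $A$ is pseudomonotone on $C$ and $\frac12$-Lipschitz on $\mathbb R^d$, $\mathrm{VI}(A)$ meets the closed unit ball, and
$$\operatorname{dist}(x,\mathrm{VI}(A))\le\tau\|x-P_C(x-Ax)\|,\quad\forall x\in\mathbb R^d.$$

**Corollary 4.1.** *For $d\ge3$, $\tau\ge4$ and $0<\varepsilon\le10^{-4}$,*
$$N(\varepsilon,\mathcal V(d,\tau))=\Theta\Big(d\log\Big(1+\frac1{d\varepsilon^2}\Big)\Big),$$
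*with constants depending only on $\tau$. The best $R$-linear rate that a deterministic method can guarantee on this class is $1-\Theta(1/d)$. Both lower bounds hold with $C=\mathbb R^d$ and $A$ monotone.*

*Proof.* Taking $f(x,y)=\langle Ax,y-x\rangle$ and $S=I$ embeds $\mathcal V(d,\tau)$ in $\mathcal P(d,1,1,\tau)$. Theorems 3.1 and 3.3(1) give the upper bounds.

For the lower bounds, take $S$ from Lemma 3.6(1) with $L=1$. Put $A=(I-S)/4$ and use the feasible set $\mathbb R^d$. Calls to $A$ and to $S$ are equivalent. The operator $A$ is monotone and $\frac12$-Lipschitz. Moreover, $\mathrm{VI}(A)=\mathrm F(S)$ has minimum-norm point $p$, and $\operatorname{dist}(x,\mathrm F(S))\le4\|Ax\|$.

Thus (3.3) applies. It gives the lower bound on the rate, and it gives (3.4) with $q=\kappa=1$. Since $\kappa^2\le m$, both cases in the proof of Theorem 3.2 follow from (3.4) alone. $\square$

**Remark 4.1.** In these hard problems, $x-4Ax$ is an exact solution for every $x$. One call solves the variational inequality, so the whole cost comes from selecting the solution of least norm.

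## 5. CONCLUSIONS

Under (A1)–(A4) and (C1)–(C3), the minimum-norm solution studied in [2] can be approached $R$-linearly in $\mathbb R^d$. For fixed $q$ and $d\ge3$, the best deterministic rate is $1-\Theta(1/d)$. For $\kappa\ge2$ and $\varepsilon\le10^{-4}$, the number of calls has order $d\log(1+\kappa^2\varepsilon^{2-4q}/d)$, even for a zero bifunction and a nonexpansive retraction.

These results count calls only. Algorithm 3.1 computes exact centroids and, unlike the algorithms of [2], needs bounds on the Lipschitz-type constants and on $\|p\|$. We have not treated randomized methods or determined how the optimal constants depend on $q$ and $\tau$.
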